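# The Price of Non-Adaptive Probing in Fair Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a decision-maker should probe arms before assigning them to agents under Nash social welfare. Existing algorithms choose all $k$ probes at once. For total reward, this loses only a constant factor against the best sequential policy. We show that for realized Nash welfare the loss is polynomial, and we determine it. For rewards with bounded downside risk, one batch of $ck$ probes loses a factor $\tilde\Theta(k^{1/(ec)})$ in the worst case. A polynomial-time algorithm attains this bound, and it is also within a constant factor of the best probing set. At $c=1$ its exponent $1/e$ is optimal among all polynomial-time policies, including fully adaptive ones, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With any fixed number $r$ of batches, a budget larger by a factor $\Theta(\log^{1/r}k)$ is necessary and sufficient to make the loss constant. Without extra probes, even polynomially many batches lose a polynomial factor. The algorithmic guarantees extend to unknown distributions.

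## 1 Introduction

In a multi-agent multi-armed bandit (MA-MAB), a decision-maker repeatedly assigns $M$ agents to $A$ arms. In ridesharing, for example, a dispatcher sends drivers to regions. Maximizing total earnings can leave some drivers with almost nothing. A standard remedy is to maximize Nash social welfare (NSW), the geometric mean of the agents' utilities. Xu et al. (2025a) added a probing stage to this model: the dispatcher inspects a few regions before assigning the drivers.

Their algorithm and their benchmark both fix the probing set in advance. However, the agents who most need another probe are those whose earlier probes failed, and a fixed set cannot identify them. Suppose each agent has many private arms, each paying $1$ with probability $1/K$ and $1/K$ otherwise, and suppose the budget is $MK$. A sequential policy finds a good arm for nearly everyone. A fixed set misses about a $1/e$ fraction of the agents, so for large $M$ its NSW is of order $K^{-1/e}$ in almost every round.

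The expected product of utilities, which Xu et al. (2025a) analyze, hides this loss. In the example it is at least $(1-1/e)^M$, because of exponentially rare rounds in which everyone is served. We therefore measure the NSW that is realized from round to round. We ask how much of the sequential optimum an efficient algorithm can obtain, and how many probes and batches it needs.

Our contributions are the following. The upper bounds scale with a downside parameter $\Lambda$, which is constant when no reward falls below a constant fraction of its mean. All lower bounds hold with $\Lambda\le2$.

(1) We give a polynomial-time $O(\Lambda)$-approximation of the best probing set, with no dependence on $M$, $A$ or the budget (Theorem 1).

(2) With $ck$ probes, the same algorithm is within $O(\Lambda k^{1/(ec)})$ of every sequential policy with $k$ probes. The exponent is tight (Theorems 2 and 4). Approximating the sequential optimum within $k^{1/e-\varepsilon}$ is NP-hard (Theorem 5).

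(3) With a fixed number $r$ of batches the exponent becomes $\Theta(c^{-r})$ (Theorems 3 and 4). With the original budget, $k^{\Omega(1)}$ batches still lose a factor $k^{\Omega(1)}$ (Theorem 6).

(4) We extend the guarantees to expected NSW under independent rewards (Theorem 7), and to the online setting (Corollary 1).

## 2 Related Work

Hossain et al. (2021) and Jones et al. (2023) study NSW in MA-MAB without probing, and Barman et al. (2023) take geometric means across rounds. Dütting et al. (2026) separate ex-ante from ex-post fairness in prophet inequalities.

The closest work is Xu et al. (2025a). Its offline guarantee compares with fixed probing sets and contains an instance-dependent factor $\zeta$. Its proof bounds welfare by the welfare of the probed arms alone plus that of the unprobed arms alone. That bound fails when two agents each value only their own arm and exactly one arm is probed, so we use its model but none of its guarantees. For total reward the bound is valid (Xu et al. 2025b).

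For monotone submodular objectives under a cardinality budget, the adaptivity gap is $e/(e-1)$ (Asadpour and Nazerzadeh 2016). Together with the preceding bound, this gives a constant gap for total reward. The example above is their tight instance with a reward floor added. Given our Lemmas 2 and 3, their theorem also yields the gap $O(\Lambda k^{1/e})$ at $c=1$. Gupta et al. (2017) and Rubinstein and Singla (2026) study general constraints.

Trade-offs with exponent $1/r$ are known for stochastic submodular cover (Agarwal et al. 2019; Ghuge et al. 2024). Batching has also been studied for adaptive submodular maximization (Esfandiari et al. 2021) and top-$k$ selection (Zhang et al. 2026). A constant factor for NSW requires an *additive* approximation of its logarithm, which a constant multiplicative guarantee does not provide.

We borrow several techniques. The load penalty in our surrogate resembles the entropy terms in market convex programs (Cole et al. 2017). Concavity under Poisson rounding comes from Dughmi et al. (2011), and decomposition into priority rules from reduced-form auctions (Border 1991). Splitting arms by their probing probability follows work on stochastic matching (Behnezhad et al. 2020). Theorem 6 uses a multi-scale acyclic graph in the manner of Charikar et al. (2007) and Guruswami et al. (2008). Theorem 7 uses the coupling of Marton (1996).

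## 3 Problem Formulation

### Agents, Arms, and Rewards

Arm $a\in[A]$ has a finitely supported random column of rewards $R_a=(R_{j,a})_{j\in[M]}\in[0,1]^M$, with means $\mu_{j,a}$. Different columns are independent. Entries within a column may be correlated, as when drivers face the same local demand. We say that rewards are *independent* if all $MA$ entries are independent.

Each agent has some positive mean. We assume $A\ge3$, adding worthless arms if necessary. Probing arm $a$ reveals $R_a$. Write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

### Fairness Objective: Nash Social Welfare

An assignment is a nonnegative $M\times A$ matrix $\pi$ whose row and column sums are at most one. After the set $S$ is probed, utilities and welfare are

$$U_j=\sum_{a\in S}\pi_{j,a}R_{j,a}+\sum_{a\notin S}\pi_{j,a}\mu_{j,a},\qquad \mathrm{NSW}(S,R)=\max_\pi\Big(\prod_jU_j\Big)^{1/M}.$$

A probe can reveal that an agent's only option is worthless. We measure this downside by the number $\Lambda\ge1$ with

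$$\ln\Lambda=\max_{j,a:\,\mu_{j,a}>0}\mathbb E\ln_+\frac{\mu_{j,a}}{R_{j,a}}.$$

If a base fare ensures $R_{j,a}\ge\mu_{j,a}/C$, then $\Lambda\le C$. A reward with positive mean and an atom at zero makes $\Lambda$ infinite. Some condition of this kind is necessary: without it, a single batch of any size can lose a factor $\Omega(k/\ln k)$ (Appendix B).

### Decision Problem and Performance Measure

A *policy* $\mathcal P$ probes arms in batches. It chooses each batch, possibly at random, after seeing the earlier ones. Let $S_{\mathcal P}$ be the set of all arms it probes. It has *budget* $k\ge1$ if always $|S_{\mathcal P}|\le k$. Its *value* is

$$\mathcal V(\mathcal P)=\exp\mathbb E\ln\mathrm{NSW}(S_{\mathcal P},R).$$

If the policy is used in $T$ independent rounds, the geometric mean of all $MT$ utilities converges to $\mathcal V(\mathcal P)$ almost surely.

Let $\mathrm{OPT}_r(k)$ be the best value with budget $k$ and at most $r$ batches. Let $\mathrm{OPT}(k)$ be the best value with no limit on batches. Throughout, $c\ge1$ and $ck$ is an integer.

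## 4 The Offline Setting

Here the algorithm knows $\mu$ and can sample each column. We first replace log-welfare by a submodular function. We then show that this function is close to a concave one.

### Baseline and Probing Utility

Let $\pi^0$ be an optimal assignment when nothing is probed. Define

$$b_j=\sum_a\pi^0_{j,a}\mu_{j,a},\qquad B=\frac1M\sum_j\ln b_j,\qquad s_a=\max\Big\{1,\max_j\frac{\mu_{j,a}}{b_j}\Big\},$$

$$w_{j,a}=\min\Big\{\ln A,\ \ln_+\frac{R_{j,a}}{b_js_a}\Big\}.$$

The weight $w_{j,a}$ measures how far a reward exceeds the agent's baseline. By Markov's inequality,

$$\Pr[w_{j,a}>t]\le e^{-t}\qquad(t\ge0).\tag{1}$$

An *item* $i$ is an arm together with one realization of its column. It has a size $s_i$ and weights $w_{j,i}$. We identify a probed set with its set of items. Define the load penalty

$$\kappa_i(n)=\max_{\ell\ge0}\{n\ell-s_i(e^\ell-1)\}=n\ln_+(n/s_i)-(n-s_i)_+.$$

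The *probing utility* of a finite set $X$ of items is

$$f(X)=\max_y\ \sum_{j}\sum_{i\in X}y_{j,i}w_{j,i}-\sum_{i\in X}\kappa_i(n_i),\tag{2}$$

where $y\ge0$, $\sum_iy_{j,i}\le1$ for each $j$, and $n_i=\sum_jy_{j,i}$. By the minimax theorem,

$$f(X)=\min_{\ell\ge0}\ \sum_{i\in X}s_i(e^{\ell_i}-1)+\sum_j\max_{i\in X}(w_{j,i}-\ell_i)_+.\tag{3}$$

An empty maximum is zero. Write $F(\mathcal P)=\mathbb Ef(S_{\mathcal P})$.

### Submodularity and Concavity Properties

All proofs are in the Appendix.

**Lemma 1 (Baseline).** $\sum_a(s_a-1)\le M$.

**Lemma 2 (Submodularity).** The function $f$ is monotone and submodular, and $f(\emptyset)=0$.

**Lemma 3 (Welfare bounds).** Every policy satisfies

$$B+\frac{F(\mathcal P)}M-1-\ln(2\Lambda)\ \le\ \ln\mathcal V(\mathcal P)\ \le\ B+\frac{F(\mathcal P)}M+2.$$

If its budget is $k$, then $F(\mathcal P)\le M(1+\ln k)$.

The usual greedy guarantee allows a loss of a $1/e$ fraction of $F$, which is a polynomial factor in welfare. Inequality (1) permits an additive loss instead.

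Fix a set $O$ of items already observed. For a set $S$ of other arms, let $G(S)=\mathbb Ef(O\cup S)$. Let $G(x)$ be the expectation of $G(S)$ when each such arm joins $S$ independently with probability $x_a$. An item $i$ of arm $a$ is then present with probability $\rho_i=x_a\Pr[a\text{ realizes }i]$. Set $\rho_i=1$ for $i\in O$.

Let $\tilde X$ contain $O$, and contain each other item independently with probability $1-e^{-\rho_i}$. Define

$$\Psi(x,\ell)=\sum_i\rho_is_i(e^{\ell_i}-1)+\sum_j\mathbb E\max_{i\in\tilde X}(w_{j,i}-\ell_i)_+,\qquad\Phi(x)=\min_{\ell\ge0}\Psi(x,\ell).$$

**Lemma 4 (Near-concavity).** For any independent, finitely supported laws of the unobserved weight columns, $\Phi$ is concave and

$$\Phi(x)-2M\le G(x)\le\Phi(x)+\Delta,\qquad \Delta=\sum_j\int_0^\infty\max_{a\text{ unobserved}}\Pr[w_{j,a}>t]\,dt.$$

For the true laws, (1) gives $\Delta\le M$.

### Algorithm and Approximation

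> **Algorithm 1: Concave Batch Probing**
>
> **Input:** batch size $m$ and number of batches $r$.
>
> 1. Compute $\pi^0$, $b$ and $s$. Set $O\gets\emptyset$.
> 2. Repeat lines 3–5 a total of $r$ times.
> 3. Draw $A^4$ fresh samples of each unobserved column. Let $\hat\Phi$ be $\Phi$ for their empirical laws.
> 4. Maximize $\hat\Phi$, to within $M$, over $\{x:0\le x_a\le1,\ \sum_ax_a\le m\}$.
> 5. Round $x$ to a set $S$ by randomized pipage rounding. Probe $S$ and add its items to $O$.
> 6. Return an assignment that maximizes NSW.

**Lemma 5 (One iteration).** Each iteration takes polynomial time. Conditional on the past, its set satisfies $\mathbb EG(S)\ge\max_{|S'|\le m}G(S')-6M$.

**Lemma 6 (Replacing a policy by a batch).** Let $\mathcal P$ be any policy with budget $k$.

(a) Some set $S$ of at most $ck$ arms has $\mathbb Ef(S)\ge\big(1-\frac1{ec}\big)(F(\mathcal P)-M)$.

(b) Run $\mathcal P$ on the same rewards as Algorithm 1, with independent coins. After any history of the algorithm, some set $S$ of at most $ck$ unobserved arms has

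$$G(S)-f(O)\ge\frac c{c+1}\Big(\mathbb E[f(S_{\mathcal P})\mid\text{history}]-f(O)\Big).$$

The hidden constants in the next three theorems are absolute.

**Theorem 1.** With $r=1$ and $m=k$, Algorithm 1 has value $\Omega(\mathrm{OPT}_1(k)/\Lambda)$.

The proof also covers the multiplicative probing overhead $1-\alpha(|S|)$ of Xu et al. (2025a).

**Theorem 2.** With $r=1$ and $m=ck$, Algorithm 1 has value

$$\Omega\Big(\frac{\mathrm{OPT}(k)}{\Lambda\,k^{1/(ec)}}\Big).$$

**Theorem 3.** With $r$ batches of size $m=ck$, Algorithm 1 has value

$$\Omega\Big(\frac{\mathrm{OPT}(k)}{\Lambda\,k^{(1+c)^{-r}}}\Big).$$

In particular, one batch of $k\lceil\ln k\rceil$ probes is within $O(\Lambda)$ of the sequential optimum for $k\ge3$. So are $\lceil\log_2\ln k\rceil$ batches of $k$ probes each.

## 5 Lower Bounds

### Tightness of the Guarantees

**Theorem 4.** Fix $r\ge1$. For all large $k$ and all $1\le c\le\ln k$, some instance with independent rewards and $\Lambda\le2$ has

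$$\frac{\mathrm{OPT}(k)}{\mathrm{OPT}_r(ck)}=\Omega\Big(\Big(\frac k{\operatorname{polylog}k}\Big)^{\gamma}\Big),\qquad \gamma=\begin{cases}1/(ec)&r=1,\\ (2e)^{-1}(2ecr)^{-r}&r\ge2.\end{cases}$$

The hidden constants depend only on $r$.

Thus the exponent in Theorem 2 is exact. Theorems 3 and 4 show that, for fixed $r$ and bounded $\Lambda$, a constant gap requires a budget multiplier of exactly $\Theta(\log^{1/r}k)$.

**Theorem 5.** For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}(k)$ within $k^{1/e-\varepsilon}$, even when $\Lambda\le2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy with budget $k$ guarantees this factor.

An efficient sequential policy therefore cannot improve on the worst-case exponent of one batch. Theorem 5 uses correlation within columns. With independent rewards, polynomial barriers remain for both batching and computation.

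**Theorem 6.** There is a constant $\delta>0$ for which the following hold, with independent rewards and $\Lambda\le2$.

(a) For infinitely many $k$, some instance has $\mathrm{OPT}(k)\ge k^\delta\,\mathrm{OPT}_r(k)$ for all $r\le k^\delta$.

(b) It is NP-hard to approximate $\mathrm{OPT}(k)$ within $k^\delta$.

### Expected Nash Social Welfare

**Theorem 7.** Suppose rewards are independent and $M\ge\ln^2A$. Then Theorems 1–3 remain true when the value of every policy is redefined as $\mathbb E\,\mathrm{NSW}(S_{\mathcal P},R)$. Theorems 4 and 6 also hold for this objective.

## 6 The Online Setting

Now the distributions are unknown and rewards are redrawn in each round. The learner first probes arms in rotation to collect samples. It then runs Algorithm 1 in every round, using the estimated means and the stored samples.

**Corollary 1.** Suppose rewards lie in $[\varrho,1]$ for a known $\varrho>0$. Let $U_{j,t}$ be agent $j$'s utility in round $t$. For all $T\ge\operatorname{poly}(M,A,r,1/\varrho)$, the quantity

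$$\exp\mathbb E\Big[\frac1{MT}\sum_{t=1}^T\sum_{j=1}^M\ln U_{j,t}\Big]$$

satisfies the bounds of Theorems 1–3, with the same limits on probes and batches in each round.

## 7 Conclusion

Under bounded downside risk, choosing all probes in advance costs a factor $\tilde\Theta(k^{1/e})$ in realized Nash welfare, and no efficient policy has a better exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A logarithmic factor of extra probes reduces the loss to a constant. The best polynomial-time exponent for independent rewards remains open: it lies between the small constant of Theorem 6 and $1/e$.

## Appendix

We repeatedly use the following fact. Whether a policy probes arm $a$ is determined by its coins and the other columns. The event $a\in S_{\mathcal P}$ is therefore independent of $R_a$.

We also use pipage rounding (Calinescu et al. 2011). Given $x\in[0,1]^n$ with $\sum_ax_a\le m$ for an integer $m$, it returns in polynomial time a random set $S$ with $|S|\le m$. For every submodular $G$ it satisfies $\mathbb EG(S)\ge G(x)$, where $G(x)$ is the expectation under independent inclusion.

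### A. Offline Setting

**Proof of Lemma 1.** The optimality conditions for $\pi^0$ give row multipliers $\lambda_j\ge0$ and column multipliers $p_a\ge0$ with $\mu_{j,a}/b_j\le\lambda_j+p_a$. Equality holds where $\pi^0_{j,a}>0$. Multiplying by $\pi^0_{j,a}$, summing over $a$, and using complementary slackness gives

$$1=\lambda_j+\sum_ap_a\pi^0_{j,a}.$$

Hence $\lambda_j\le1$, so $s_a\le1+p_a$. Summing over $j$ and using complementary slackness again gives $\sum_ap_a\le M$. ∎

**Proof of Lemma 2.** For $\nu\in\mathbb R_+^M$, let $\psi_i(\nu)=s_i\big(\exp\max_j(w_{j,i}-\nu_j)_+-1\big)$. Equation (3) minimizes $\sum_j\nu_j+\sum_is_i(e^{\ell_i}-1)$ over $\nu,\ell\ge0$ with $\nu_j+\ell_i\ge w_{j,i}$. Eliminating $\ell$ gives

$$f(X)=\min_{\nu\ge0}\ \sum_j\nu_j+\sum_{i\in X}\psi_i(\nu).$$

Since $\psi_i\ge0$, the function $f$ is monotone, and $f(\emptyset)=0$. For coordinatewise minima and maxima,

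$$\psi_i(\nu\wedge\nu')=\max\{\psi_i(\nu),\psi_i(\nu')\},\qquad\psi_i(\nu\vee\nu')\le\min\{\psi_i(\nu),\psi_i(\nu')\}.$$

Let $\nu$ and $\nu'$ be optimal for $X$ and $Y$. Using $\nu\vee\nu'$ for $X\cup Y$ and $\nu\wedge\nu'$ for $X\cap Y$ gives $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$. ∎

**Proof of Lemma 3.** Fix the probed set $S$ and the rewards.

*Step 1: Upper bound.* Let

$$\xi_j=\sum_a\ln_+\frac{R_{j,a}}{Ab_js_a}.$$

Since $\ln_+z\le z$, each term has mean at most $1/A$. Hence $\mathbb E\xi_j\le1$.

Let $\ell$ attain (3), and put $\nu_j=\max_{a\in S}(w_{j,a}-\ell_a)_+$. Set $P_a=s_ae^{\ell_a}$ for $a\in S$ and $P_a=s_a$ otherwise. Whether or not it is probed, arm $a$ is worth at most $b_jP_ae^{\nu_j+\xi_j}$ to agent $j$. For every assignment, therefore,

$$\ln\frac{U_j}{b_j}\le\nu_j+\xi_j+\ln\sum_a\pi_{j,a}P_a\le\nu_j+\xi_j+\sum_a\pi_{j,a}(P_a-1).$$

Sum over $j$. By Lemma 1, $\sum_a(P_a-1)\le M+\sum_{a\in S}s_a(e^{\ell_a}-1)$. Thus

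$$\ln\mathrm{NSW}(S,R)\le B+\frac{f(S)}M+1+\frac1M\sum_j\xi_j.\tag{4}$$

Taking expectations gives the upper bound.

*Step 2: Lower bound.* Let $y$ attain (2), with $y_{j,a}=0$ whenever $w_{j,a}=0$ or $a\notin S$. Put $v_{j,a}=w_{j,a}-\ln_+(n_a/s_a)$. The formula for $\kappa_a$ and the bound $\sum_an_a\le M$ give

$$\sum_{j,a}y_{j,a}v_{j,a}\ge f(S)-M.\tag{5}$$

The assignment

$$\pi_{j,a}=\frac{\pi^0_{j,a}}2+\frac{y_{j,a}}{2\max\{n_a,s_a\}}$$

is feasible. Let $\beta_j=\sum_a\pi^0_{j,a}\min\{R_{j,a},\mu_{j,a}\}/b_j\le1$. Then

$$U_j\ge\frac{b_j}2\Big(\beta_j+\sum_ay_{j,a}e^{v_{j,a}}\Big)\ge\frac{b_j\beta_j}2\Big(1+\sum_ay_{j,a}e^{v_{j,a}}\Big)\ge\frac{b_j\beta_j}2\exp\sum_ay_{j,a}v_{j,a}.$$

The last step uses convexity of the exponential. Jensen's inequality with weights $\pi^0_{j,a}\mu_{j,a}/b_j$ gives $\mathbb E\ln\beta_j\ge-\ln\Lambda$. Take logarithms, average over $j$, and apply (5).

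*Step 3: Range.* By (1), $\Pr[\max_{a\in S_{\mathcal P}}w_{j,a}>t]\le ke^{-t}$. Taking $\ell=0$ in (3) gives

$$F(\mathcal P)\le M\int_0^\infty\min\{1,ke^{-t}\}\,dt=M(1+\ln k).\qquad∎$$

**Proof of Lemma 4.** Let $X$ be the random item set that defines $G(x)$, including $O$. Let $\Psi^\circ$ be $\Psi$ with $X$ in place of $\tilde X$.

*Step 1: Concavity and the upper bound.* Fix $j$, $t\ge0$ and $\ell$. Consider the event that every present item has $w_{j,i}-\ell_i\le t$. If an item of $O$ violates this, the event has probability zero for both $X$ and $\tilde X$. Otherwise its probabilities are $\prod_a(1-z_a)$ and $e^{-\sum_az_a}$, respectively. Here $z_a$ is the sum of $\rho_i$ over the violating items of arm $a$.

Each $z_a$ is linear in $x$ and is at most $\Pr[w_{j,a}>t]$. Integrating over $t$ shows that $\Psi$ is concave in $x$. Hence its minimum $\Phi$ is concave.

Since $1-z^2\le(1-z)e^z\le1$ on $[0,1]$,

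$$0\le e^{-\sum z_a}-\prod(1-z_a)\le e^{-\sum z_a}\sum z_a^2\le\max_az_a.$$

So $\Psi\le\Psi^\circ\le\Psi+\Delta$. By (3), $G(x)\le\Psi^\circ(x,\ell)$ for every $\ell$. This proves the upper bound.

*Step 2: Selection rules.* Discard items with $\rho_i=0$. A *rule* picks at most one item from $X$, possibly at random. Describe agent $j$'s rule by $u_{j,i}=\Pr[j\text{ picks }i\mid i\in X]$. The feasible vectors $u_j$ form a polytope. By the minimax theorem, some choice of rules satisfies

$$\sum_i\rho_i\Big(\sum_ju_{j,i}w_{j,i}-\kappa_i(\bar N_i)\Big)=\min_\ell\Psi^\circ(x,\ell)\ge\Phi(x),\qquad\bar N_i=\sum_ju_{j,i}.\tag{6}$$

A *priority rule* picks the first present item from a fixed list. Every linear function on the polytope is maximized by a priority rule, so every vertex comes from one. Each agent can therefore draw a priority rule, independently of the others and of $X$, whose vector $u'_j$ has mean $u_j$.

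The picks form a feasible $y$ in (2). Its expected weight equals the weight term in (6). It remains to bound its expected load penalty.

*Step 3: Randomness of the rules.* Let $N_i=\sum_ju'_{j,i}$. This is a sum of independent variables in $[0,1]$, so its variance is at most $\bar N_i$. The derivative $\kappa_i'(n)=\ln_+(n/s_i)$ is $1$-Lipschitz. Hence $\mathbb E\kappa_i(N_i)\le\kappa_i(\bar N_i)+\bar N_i/2$. Since $\sum_i\rho_i\bar N_i\le M$, this step costs at most $M/2$.

*Step 4: Randomness of the items.* Fix the priority rules and condition on $i\in X$. The load $n_i$ has mean $N_i$. The function $n\ln n-\kappa_i(n)$ is convex, because its derivative is $1+\ln\min\{n,s_i\}$. Jensen's inequality and then the log-sum inequality give

$$\mathbb E\kappa_i(n_i)-\kappa_i(N_i)\le\mathbb E\Big[n_i\ln\frac{n_i}{N_i}\Big]\le\mathbb E\sum_jy_{j,i}\ln\frac{y_{j,i}}{u'_{j,i}}=\sum_ju'_{j,i}\ln\frac1{u'_{j,i}}.$$

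Number the items on agent $j$'s list in order. Let $Q_i$ be the unconditional probability that no item before $i$ is present. Then $\rho_iu'_{j,i}=Q_i-Q_{i+1}$. Also $u'_{j,i}\ge Q_i$, since the presence of $i$ excludes the other items of its arm and does not affect other arms. Therefore

$$\sum_i\rho_iu'_{j,i}\ln\frac1{u'_{j,i}}\le\sum_i(Q_i-Q_{i+1})\ln\frac1{Q_i}\le\int_0^1\ln\frac1q\,dq=1.$$

This step costs at most $M$. With (6), we obtain $G(x)\ge\Phi(x)-3M/2$. ∎

**Proof of Lemma 5.** The empirical laws have polynomially many items, and $\Psi$ can be evaluated by sorting. It is convex in $\ell$, which may be restricted to $[0,\ln A]$ in each coordinate. On this domain it has polynomial Lipschitz constants, since $s_i\le M+1$. Standard convex optimization therefore evaluates and maximizes $\hat\Phi$ to the required accuracy in polynomial time. Computing $\pi^0$ and the final assignment to inverse-polynomial accuracy affects only constants, so we treat them as exact.

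Let $N=A^4$, and use hats for empirical quantities. The value $\hat G(S)$ averages $f$ over all ways of choosing one sample per arm of $S$. Grouping these choices by cyclic shifts writes it as an average of sample means. Each is a mean of $N$ independent copies of $f(O\cup S)\in[0,M\ln A]$.

By Hoeffding's lemma and Jensen's inequality, $\hat G(S)-G(S)$ is centered and sub-Gaussian with variance proxy $(M\ln A)^2/(4N)$. There are at most $2^A$ sets, so

$$\mathbb E\max_S|\hat G(S)-G(S)|\le M\ln A\sqrt{A/N}\le M.$$

Each empirical tail probability has expected absolute error at most $N^{-1/2}$. Thus $\mathbb E\hat\Delta\le M+MA\ln A/\sqrt N\le2M$.

For any fixed $S'$ with $|S'|\le m$, Lemma 4 and line 4 give

$$\hat G(S')\le\hat\Phi(\mathbf 1_{S'})+\hat\Delta\le\hat\Phi(x)+M+\hat\Delta\le\hat G(x)+3M+\hat\Delta.\tag{7}$$

By Lemma 2, $\hat G$ is submodular, so rounding loses nothing in expectation. Taking expectations gives $G(S')\le\mathbb EG(S)+6M$. ∎

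**Proof of Lemma 6(a).** Let $x_a=\Pr[a\in S_{\mathcal P}]$. Call an arm *heavy* if $x_a\ge1/c$ and *light* otherwise. Form a random batch with all heavy arms, and with each light arm independently with probability $cx_a$. Its expected size is at most $ck$. By pipage rounding, it suffices to bound its expected probing utility.

To each run of $\mathcal P$, attach the numbers $y_{j,a}$, $n_a$ and $v_{j,a}$ from Step 2 of Lemma 3. Arms in the batch make offers to agents as follows.

* **Heavy arms.** Run $\mathcal P$ on the real heavy columns and on independent copies of the light columns. Agent $j$ receives at most one heavy offer. It comes from $a$ with probability $y_{j,a}$ and has value $v_{j,a}$.
* **Light arms.** For each light $a$ in the batch, draw a separate run of $\mathcal P$, conditioned on probing $a$ and finding its real column. Arm $a$ offers agent $j$ the value $v_{j,a}$ with probability $y_{j,a}$, both taken from that run.

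Each agent accepts the best positive offer, if there is one. Condition on the batch and all the runs, and let $y'_{j,a}$ be the acceptance probabilities. They are feasible in (2). Their load $n'_a$ is at most the load $n_a$ in the run used for $a$. So $\kappa_a(n'_a)\le n'_a\ln_+(n_a/s_a)$, and $f$ of the batch is at least $\sum y'_{j,a}v_{j,a}$. This is the expected total value of the accepted offers.

Fix $j$ and $t\ge0$. Let $\theta$ and $\lambda$ be the contributions of heavy and light arms to

$$\sigma=\mathbb E\sum_{a\in S_{\mathcal P}}y_{j,a}\mathbf 1[v_{j,a}>t]\le1.$$

A heavy offer exceeds $t$ with probability $\theta$. The offers of different light arms are independent of each other and of the heavy offer. Their probabilities of exceeding $t$ sum to $c\lambda$. So the accepted value exceeds $t$ with probability at least $1-(1-\theta)e^{-c\lambda}$.

Using $1-e^{-c\lambda}\ge\lambda e^{-c\lambda}$, this falls short of $\sigma=\theta+\lambda$ by

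$$\lambda e^{-c\lambda}-(1-\sigma)(1-e^{-c\lambda})\le\sigma\lambda e^{-c\lambda}\le\frac\sigma{ec}.$$

Integrate over $t$, sum over $j$, and apply (5). ∎

**Proof of Lemma 6(b).** Condition on the history. The unobserved columns remain independent with their original laws. Let $g(X)=f(O\cup X)-f(O)$. Define $x_a$, the heavy set $H$ and the light arms as in part (a), using conditional probabilities and only unobserved arms.

Let $X'$ contain, independently with probability $cx_a$, a fresh independent copy of each light arm $a$. Let $X'_{-a}$ omit the copy of $a$, and put $\Delta_a=\mathbb E[g(X'_{-a}\cup\{a\})-g(X'_{-a})]$. The event $a\in S_{\mathcal P}$, the column $R_a$ and the set $X'$ are independent. Lemma 2 therefore gives

$$\mathbb Ef(S_{\mathcal P})-f(O)\le\mathbb Eg(H\cup X')+\sum_{a\text{ light}}x_a\Delta_a.$$

By Lemma 2 again,

$$\sum_{a\text{ light}}cx_a\Delta_a=\mathbb E\sum_{i\in X'}\big(g(X')-g(X'\setminus\{i\})\big)\le\mathbb Eg(X')\le\mathbb Eg(H\cup X').$$

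So $\mathbb Ef(S_{\mathcal P})-f(O)\le(1+1/c)\,\mathbb Eg(H\cup X')$. The set $H\cup X'$ is distributed as a real batch with inclusion probabilities $\min\{1,cx_a\}$. Pipage rounding completes the proof. ∎

**Proof of Theorems 1–3.** By Lemma 3, a shortfall of $D$ in $F$ costs a factor of at most $2e^3\Lambda e^{D/M}$ in value.

For Theorem 1, Lemma 5 gives $D\le6M$. For a nondecreasing overhead $\alpha$, solve line 4 for every $m$ with the same samples. Keep the $m$ that maximizes $M\ln(1-\alpha(m))+\hat\Phi(x)$. Adding the overhead terms to (7) gives the same shortfall.

For Theorem 2, Lemmas 5 and 6(a) and the range bound in Lemma 3 give

$$D\le7M+\frac{F(\mathcal P)-M}{ec}\le7M+\frac{M\ln k}{ec}.$$

For Theorem 3, let $D_i=F(\mathcal P)-\mathbb Ef(O)$ after $i$ batches. Lemmas 5 and 6(b) give $D_i\le D_{i-1}/(1+c)+6M$. Since $c\ge1$, we obtain $D_r\le(1+c)^{-r}M(1+\ln k)+12M$. ∎

### B. Lower Bounds

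In the proofs of Theorems 4–6, every reward equals $1$ (a *success*) or $1/K$. Every success probability is at most $1/K$. Thus all means are at most $2/K$, and $\Lambda\le2$.

An agent is *covered* if some probed arm succeeds for it. Let $\varphi$ be the fraction of uncovered agents. An uncovered agent has utility at most $2/K$, and every agent can take a $1/M$ share of its best arm. Hence

$$K^{-\varphi}/M\le\mathrm{NSW}\le2K^{-\varphi}.\tag{8}$$

If each agent has its own arms and can succeed only on those, the factor $1/M$ can be omitted.

**Proof of Theorem 4.**

*Step 1: Instance.* Let $L=\ln k$. Set $\delta=1/c$ if $r=1$ and $\delta=1/(2ecr)$ otherwise. Put $M=\lceil L^3\delta^{-2r}\rceil$ and $K=k/(ML)$. Then $K=k/\operatorname{polylog}k$.

An arm of *hazard* $h$ succeeds with probability $1-e^{-h}$. Each agent has private arms in levels $0,\dots,r$, with hazards

$$h_0=1/K,\qquad h_i=\delta^irM/k\quad(1\le i\le r).$$

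For large $k$ these are nonincreasing. Each level below $r$ has total hazard exactly $\ln(1/\delta)$, with a smaller hazard on its last arm if needed. Level $r$ has $k$ arms.

*Step 2: A sequential policy.* Treat the agents in turn. Probe each agent's arms level by level until one succeeds, and stop when the budget is spent.

For the analysis, remove the budget and extend level $r$ indefinitely. Level $i$ is reached with probability $\delta^i$, and it then uses at most $1+1/h_i$ probes in expectation. One agent's expected cost is thus at most

$$K+r+1+k/M\le(1+2/L)\,k/M.$$

The cost is dominated by $r$ plus a geometric variable with parameter $1-e^{-h_r}$. Its variance is therefore $O(k^2M^{-2}\delta^{-2r})$.

The first $\lfloor(1-3/L)M\rfloor$ agents have expected total cost at most $(1-1/L)k$. By Chebyshev's inequality, their cost exceeds $k$ with probability $O(L^2\delta^{-2r}/M)=O(1/L)$. So $\mathbb E\varphi=O(1/L)$ and $\mathrm{OPT}(k)=\Omega(1)$.

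By (8), it remains to show that every $r$-batch policy with budget $ck$ has $\mathbb E\varphi\ge\gamma$.

*Step 3: One batch.* If the batch contains $m_j$ level-$1$ arms of agent $j$, that agent stays uncovered with probability at least $\delta e^{-h_1m_j}$. Since $\sum_jm_j\le ck$, convexity gives $\mathbb E\varphi\ge\delta e^{-c\delta}=1/(ec)$.

*Step 4: Several batches.* Fix agent $j$. Condition on the policy's coins and on the other agents' arms. Follow the run in which all probes of $j$'s arms fail. Let $Z_i$ be the set of $j$'s arms probed in its first $i$ batches. Let $\sigma_i$ be the probability that all arms of $Z_i$ fail, with $\sigma_0=1$. Then $j$ stays uncovered with probability $\sigma_r$, and its expected number of probes is at least $\sigma_{i-1}|Z_i|$ for every $i$.

Suppose $\sigma_r<\delta^r/e$, and take the first $i$ with $\sigma_i<\delta^i/e$. The levels below $i$ have total hazard $i\ln(1/\delta)$. So $Z_i$ has more than one unit of hazard from levels $i$ and above, and $|Z_i|>1/h_i$. The expected number of probes is then at least

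$$\frac{\delta^{i-1}}{eh_i}=\frac{2ck}M.$$

By Markov's inequality, this case has probability at most $1/2$ over a uniform agent and the conditioning. Hence $\mathbb E\varphi\ge\delta^r/(2e)$. ∎

**Proof of Theorem 5.** Feige (1998) proves the following for every $\varepsilon>0$. Given a set system on $n$ elements and an integer $m\le n$, it is NP-hard to distinguish these cases:

* **Yes:** some $m$ sets cover every element.
* **No:** any $m$ sets cover at most a $1-1/e+\varepsilon$ fraction.

Take $\varepsilon$ small. We may assume $m\ge\varepsilon^{-2}$, since smaller $m$ can be handled by enumeration.

Let the elements be the agents, and put $K=(2n)^{\lceil1/\varepsilon\rceil}$ and $k=mK$. Create $k$ arms for each set. With probability $1/K$, such an arm succeeds for all members of its set. Otherwise it succeeds for nobody. Among $k$ probes, the number $N$ of successful arms is binomial with mean $m$, so $\mathbb E|N/m-1|\le\varepsilon$.

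In the Yes case, order the covering sets greedily, so that the first $i$ cover at least an $i/m$ fraction. Probe the arms of each set until one succeeds. Then $\mathbb E\varphi\le\mathbb E(1-N/m)_+\le\varepsilon$.

In the No case, any $N$ sets cover at most a $(1-1/e+\varepsilon)\max\{1,N/m\}$ fraction, by averaging over their $m$-subsets. Every policy thus has $\mathbb E\varphi\ge1/e-2\varepsilon$.

By (8), the optimal values in the two cases differ by a factor of at least $K^{1/e-3\varepsilon}/(2n)\ge k^{1/e-5\varepsilon}$. A polynomial-time policy with a better ratio would distinguish the cases, because its value can be estimated by simulation. Rescale $\varepsilon$. ∎

**Construction for Theorem 6.** Let $\omega(v,u)\ge0$ be weights on ordered pairs of distinct agents, with all row and column sums at most one. For a map $\tau$ from the agents to an ordered set, define its *forward weight*

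$$W(\tau)=\sum_{v,u}\omega(v,u)\,\mathbf 1[\tau(v)<\tau(u)].$$

Fix $\eta\in(0,1)$ and $W_0\in[0,M]$. Put $p=1/K$ and $k=\lceil K(M-\eta W_0)\rceil$. For each agent $v$, create $k$ arms of *type* $v$. Each succeeds for $v$ with probability $p$, and for each $u\ne v$ with probability $p\eta\,\omega(v,u)$, all independently.

List a policy's probes one at a time. Call $v$ *self-covered* if its first success comes from an arm of type $v$. Let $\tau^*(v)$ be the index of that probe, or $\infty$ if $v$ is never self-covered.

**Lemma 7.** (a) Every policy with budget $k$ has $M\,\mathbb E\varphi\ge\eta\,(W_0-\mathbb EW(\tau^*))-1$.

(b) If some linear order has forward weight at least $W_0$, then some policy with budget $k$ has $M\,\mathbb E\varphi\le4\eta^2M+3\sqrt M$.

*Proof.* Before a probe of type $v$, let $\chi$ be the sum of $\omega(v,u)$ over uncovered agents $u$.

(a) If $v$ is already covered, the probe covers at most $p\eta\le p$ new agents in expectation. Otherwise it covers $p+p\eta\chi$ in expectation, and it self-covers $v$ with probability $p$. When it does so, every $u$ counted in $\chi$ has $\tau^*(v)<\tau^*(u)$. Each agent is self-covered at most once. Summing over probes, the expected number of covered agents is at most $pk+\eta\,\mathbb EW(\tau^*)$. The claim follows from the choice of $k$.

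(b) Follow the order, probing type $v$ until $v$ is covered. First ignore the budget and the limit on copies. The total number $N$ of probes satisfies $p\,\mathbb EN\le M$. The number $Y$ of agents that are not self-covered satisfies $\mathbb EY\le p\eta\,\mathbb EN\le\eta M$.

For each probe, consider

$$(\text{number newly covered})-p-\eta\chi\,\mathbf 1[\text{it succeeds for }v].$$

This has conditional mean zero and conditional variance at most $2p$. Its sum over all probes is

$$D=M-pN-\eta\sum_{v\text{ self-covered}}\chi_v,$$

where $\chi_v$ is the value of $\chi$ at $v$'s successful probe. Hence $\mathbb ED^2\le2M$.

The sum of the $\chi_v$ includes every forward pair of self-covered agents, so it is at least $W_0-2Y$. Thus $p(N-k)_+\le|D|+2\eta Y$. Each probe covers at most $2p$ agents in expectation. Stopping after $k$ probes therefore leaves at most

$$2p\,\mathbb E(N-k)_+\le2\sqrt{2M}+4\eta^2M$$

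agents uncovered in expectation. ∎

**Proof of Theorem 6(a).** Let the agents be $\{0,1\}^d$ in lexicographic order, so $M=2^d$. If $v<u$ first differ in position $i$, set $\omega(v,u)=2^{i-d}/d$. All other weights are zero. Row and column sums are at most one, and the lexicographic order has forward weight $W_0=M/2$.

*Step 1: Coarse orders have small forward weight.* Let $\tau$ take at most $r+1$ values. A pair drawn in proportion to $\omega$ is generated by choosing a uniform position $i$ and a uniform prefix $z$ of length $i-1$. Then $v$ and $u$ are independent uniform extensions of $z0$ and $z1$.

Let $t_z$ be the total variation distance between the laws of $\tau(v)$ and $\tau(u)$ given $z$. Then $\Pr[\tau(v)<\tau(u)\mid z]\le1/2+t_z$.

For uniform $V\in\{0,1\}^d$, Pinsker's inequality gives $I(\tau(V);V_i\mid V_{<i}=z)\ge t_z^2/2$. By the chain rule, these informations, averaged over $z$, sum to at most $\ln(r+1)$. So $\mathbb Et_z\le\sqrt{2\ln(r+1)/d}$. If $\ln(r+1)\le d/32$, it follows that $W(\tau)\le\frac34W_0=3M/8$.

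*Step 2: Batches give a coarse order.* List the probes within each batch in decreasing order of type. Let $\tau(v)$ be the batch in which $v$ is self-covered, or $r+1$ if there is none. For $v<u$, the inequality $\tau^*(v)<\tau^*(u)$ forces $\tau(v)<\tau(u)$. Hence $W(\tau^*)\le3M/8$.

Take $\eta=1/64$ and $K=M^{3000}$. By Lemma 7, every $r$-batch policy has $\mathbb E\varphi\ge1/512-o(1)$, while some sequential policy has $\mathbb E\varphi\le1/1024+o(1)$. By (8), their values differ by a factor of at least $K^{1/1024-o(1)}/(2M)\ge M$ for large $M$. Since $k\le M^{3001}$, the choice $\delta=10^{-5}$ gives both $k^\delta\le M$ and $\ln(k^\delta+1)\le d/32$. ∎

**Proof of Theorem 6(b).** There are constants $d$ and $\varepsilon>0$ for which the following is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998). Given an $n$-vertex graph of maximum degree $d$ and an integer $t\le n$, distinguish whether its minimum vertex cover has size at most $t$ or at least $t+\varepsilon n$.

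Apply the reduction of Karp (1972). Replace each vertex $v$ by an arc $v_0\to v_1$, and each edge $uv$ by arcs $u_1\to v_0$ and $v_1\to u_0$. The minimum number of backward arcs in a linear order equals the minimum vertex cover size.

Use these $M=2n$ nodes as agents, and give each arc weight $1/d$. Put $W_0=(\#\text{arcs}-t)/d$ and $\eta=\varepsilon/(16d)$. In the first case, Lemma 7(b) gives a policy with $\mathbb E\varphi\le4\eta^2+o(1)$. In the second case, every map has forward weight at most $W_0-\varepsilon n/d$. Lemma 7(a) then gives $\mathbb E\varphi\ge8\eta^2-o(1)$ for every policy.

Take $K=M^{\lceil\eta^{-2}\rceil}$. By (8), the optimal values differ by a factor of at least $M=k^{\Omega(1)}$. Decrease $\delta$ if necessary. ∎

**Necessity of a downside condition.** Take $k$ arms, and let $p=(\ln k)/k$. There are $M_0$ ordinary agents, whose rewards are $1$ with probability $p$ and $p$ otherwise. For each pair of arms, add a *guard* agent with Bernoulli$(1-\varepsilon)$ rewards on that pair and zero elsewhere. All rewards are independent. Fix a large $k$, and let $M_0\to\infty$ and $\varepsilon\to0$.

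A batch containing two arms leaves a guard with zero utility with positive probability, so it has value zero. With at most one probe, the ordinary agents' utilities sum to at most $1+2pk$. Every single batch therefore has value $O(\ln k/M)$.

Now probe one arm at a time, stopping at the first zero seen by a guard on its own pair. This always leaves $\mathrm{NSW}\ge p/M$. With probability $1-o(1)$, all arms are probed and a fraction at least $1-1/k-o(1)$ of the agents see a reward of $1$. Sending each agent to a uniformly random best arm gives loads $(1+o(1))M/k$, by symmetry and the law of large numbers. Sharing each arm equally yields value $\Omega(k/M)$. The gap is thus $\Omega(k/\ln k)$.

### C. Expected Welfare and the Online Setting

**Proof of Theorem 7.** We show that for every deterministic policy $\mathcal P$, some policy $\mathcal P'$ with the same limits on probes and batches satisfies

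$$\ln\mathbb E\,\mathrm{NSW}(S_{\mathcal P},R)\le B+F(\mathcal P')/M+3.\tag{9}$$

Deterministic policies suffice, since expected NSW is linear under mixing.

*Step 1: Change of measure.* By independence, $\mathbb Ee^{\sum_j\xi_j}\le(1+1/A)^{MA}\le e^M$. Since $M\ge2$, Jensen's inequality gives $\mathbb Ee^{2\sum_j\xi_j/M}\le e^2$. Write $f=f(S_{\mathcal P})$. By (4) and Cauchy–Schwarz,

$$\ln\mathbb E\,\mathrm{NSW}\le B+2+\tfrac12\ln\mathbb Ee^{2f/M}.$$

Let $P$ be the law of the transcript of $\mathcal P$. Let $Q$ have density proportional to $e^{2f/M}$ with respect to $P$, and put $J=\mathrm{KL}(Q\|P)$. Then $\frac12\ln\mathbb Ee^{2f/M}=\mathbb E_Qf/M-J/2$.

*Step 2: Coupling.* Reveal the transcript one reward entry at a time. Let $p$ and $q$ be the conditional laws of the next entry under $P$ and $Q$. By independence, $p$ is that entry's prior.

The policy $\mathcal P'$ observes the real entry, draws a substitute with law $q$ by maximal coupling, and passes the substitute to $\mathcal P$. It probes whatever batches $\mathcal P$ requests. The substitute transcript has law $Q$.

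The law of later substitutes depends only on earlier substitutes. Given the whole substitute transcript, an entry with substitute value $z$ therefore differs from its real value with probability $\epsilon_{j,a}=(1-p(z)/q(z))_+$. Using $-\ln(1-x)-x\ge x_+^2/2$ for $x<1$ and the chain rule gives $\mathbb E\sum\epsilon_{j,a}^2\le2J$.

*Step 3: Comparison.* Take $y$ attaining (2) for the substitutes, and evaluate it on the real weights. Weights lie in $[0,\ln A]$, and $\sum y_{j,a}^2\le M$. By Cauchy–Schwarz and $M\ge\ln^2A$,

$$F(\mathcal P')\ge\mathbb E_Qf-\ln A\cdot\mathbb E\sum y_{j,a}\epsilon_{j,a}\ge\mathbb E_Qf-M\sqrt{2J}.$$

Since $\sqrt{2J}-J/2\le1$, this proves (9).

Jensen's inequality gives $\mathbb E\,\mathrm{NSW}\ge\mathcal V$ for every policy. So the proofs of Theorems 1–3 apply with (9) as the bound on the benchmark. By (9) and Lemma 3, the two objectives also have optimal values within a factor $O(\Lambda)$, for any limits on probes and batches. The large instances of Theorems 4 and 6 have $M\ge\ln^2A$ and $\Lambda\le2$, so their gaps carry over. ∎

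**Proof of Corollary 1.** During exploration, give each agent a $1/M$ share of one fixed arm. Every utility is then at least $\varrho/M$. Collect $rA^4$ samples of each column for line 3 of Algorithm 1. Use further samples to compute empirical means $\hat\mu$. By Chernoff's bound, polynomially many rounds $T_0$ suffice for $\mu/2\le\hat\mu\le2\mu$ to hold entrywise with probability at least $1-\varrho^2/M$.

Compute $\pi^0$, $b$ and $s$ from $\hat\mu$, and then double $b$. When the estimates are accurate, $\mu_{j,a}\le b_js_a$ and Lemma 1 still hold, and $\pi^0$ gives agent $j$ true mean utility at least $b_j/4$. The lower bound in Lemma 3 loses an additional $\ln4$. Choosing the final assignment with $\hat\mu$ loses another $\ln4$. All other steps are unchanged. Reusing the stored samples across rounds does not affect the expectation in any one round.

When the estimates are inaccurate, they still lie in $[\varrho,1]$. The chosen assignment then has true NSW at least $\varrho^2/M$. This event costs at most $(\varrho^2/M)\ln(M/\varrho^2)\le1$ in expected log-welfare. Exploration costs at most $T_0\ln(M/\varrho)/T$, which is at most one for the stated $T$. ∎
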